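# Teaching with Yes-or-No Questions

Claude

*Autonomous unpublished manuscript*

Goldman and Mathias proved that a class learnable in deterministic polynomial time from example-based queries can be taught to a polynomial-time learner, even when an adversary adds correctly labeled examples to the lesson. Their proof keeps two simulations of the query algorithm in step by means of a shared ordering of counterexamples. We give a two-step proof that needs no such coordination. First, the query algorithm can do without counterexamples. Second, an algorithm that hears only "yes" and "no" is taught by refuting, in any way at all, each of its false queries. The bound on the number of examples is unchanged.

## 1. INTRODUCTION

In the teaching model of Goldman and Mathias [7], a teacher chooses examples of a target function, an adversary adds more, and a learner must identify the target from the resulting unordered set. Their main theorem says that efficient query learning implies teachability in this model. It covers all *example-based queries*, which ask whether an efficiently testable statement about the target holds for every tuple of instances.

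The natural plan is for the learner to run the query algorithm and answer its queries from the sample. The obstacle is that a false query may have many correct answers, one for each counterexample. By supplying an unexpected counterexample, the adversary can lead the algorithm to questions for which the teacher did not prepare.

We remove this obstacle before teaching begins. The statement "no counterexample to this query begins with these bits" is itself an example-based query. An algorithm can therefore find its own counterexamples, and needs to be told only whether each query is true. Each query then has just one correct answer. Extra examples are harmless, since they can neither refute a true statement nor undo the refutation of a false one.

## 2. PREVIOUS WORK

The result we reprove is Theorem 2 of Goldman and Mathias [7], who credit Angluin with defining example-based queries and extending the theorem to them. Their proof orders the instances, lifts the order to tuples, and has the teacher supply the least counterexample to each query. It then shows that the learner selects that same counterexample, although it sees extra tuples and can evaluate only some of them.

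De la Higuera [6] related the model to identification from polynomial time and data. In that setting Bohn and Löding [3, Proposition 13] sketch the case of membership and equivalence queries for automata, again using least counterexamples. This is the shortest treatment we know, and we know of no earlier proof that avoids the least-counterexample argument.

Both of our steps have precedents. The first is the textbook reduction of search to decision [2, Section 2.5]. In query learning, Bshouty, Cleve, Gavaldà, Kannan, and Tamon [4] replace equivalence queries by subset and superset queries that return no counterexamples. Chistikov and Voronenko [5] simulate equivalence queries by membership and subcube identity queries. The second step extends the argument that Goldman and Mathias use for a different result, on self-directed learning [7, Theorem 5], in which the teacher lists the learner's wrong predictions. Our contribution is to observe that the first step reduces their main theorem to this easier argument.

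The reduction depends on the breadth of example-based queries. It is unavailable within membership and equivalence queries alone, where withholding counterexamples can destroy polynomial learnability [1].

## 3. THE MODEL

We use the definitions of [7]. Let $\mathscr C=\bigcup_n \mathscr C_n$ be a representation class. Each $f\in\mathscr C_n$ has a size $|f|$ and represents a Boolean function on an instance space $\mathscr X_n$. Instances are written as bit strings of length polynomial in $n$, and all parties know $n$. (Unbounded lengths are discussed at the end of Section 4.) A *sample of $f$* is a set of examples $(x,f(x))$ with $x\in\mathscr X_n$. Unless otherwise stated, "polynomial" means polynomial in $n$ and $|f|$.

The class $\mathscr C$ is *semi-poly T/L-teachable* if there are a computationally unbounded teacher $T$ and a learner $L$ such that, for every $f\in\mathscr C_n$:

- $T(f)$ is a sample of $f$ of polynomial size;
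- given any sample $S\supseteq T(f)$ of $f$, the learner outputs a representation equivalent to $f$, in time polynomial in $n$, $|f|$, and $|S|$.

An *example-based query* $q$ is a statement

$$\varphi_f(\mathbf x)=1\quad\text{for all }\mathbf x\in\mathscr X_n^k,$$

where $k$ is bounded by a constant and the predicate $\varphi_f$ is given by a polynomial-time program that may look up values of $f$. For example, an equivalence query has $k=1$ and tests $h(x_1)=f(x_1)$. A membership query has $k=0$ and tests $f(x)=1$ for a fixed $x$.

The *record* of a tuple $\mathbf x$ lists its entries and the instances looked up in computing $\varphi_f(\mathbf x)$, all with their labels. We regard a record as a bit string; its length is polynomial. A *counterexample* to $q$ is the record of a tuple with $\varphi_f(\mathbf x)=0$.

A true query is answered "yes," and a false query is answered with a counterexample. An algorithm *learns* $\mathscr C$ if it outputs a representation equivalent to the target, whichever counterexamples it receives. Following Angluin [1], we call a query *restricted* if the answer is only "yes" or "no."

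## 4. GENERAL RESULTS

We use one lemma, which concerns query learning alone. Its proof follows that of the theorem.

**LEMMA 1.** *A class learnable in deterministic polynomial time from example-based queries is also learnable in deterministic polynomial time from restricted example-based queries.*

**THEOREM 2** (Goldman and Mathias). *If $\mathscr C$ is learnable in deterministic polynomial time from example-based queries, then $\mathscr C$ is semi-poly T/L-teachable.*

*Proof.* Let $\mathscr B$ be the algorithm given by Lemma 1. It has exactly one run on a target $f$. Say that a sample *refutes* a query if it contains all the examples of some counterexample to that query.

For each false query in this run, the teacher puts the examples of any one counterexample into $T(f)$. Thus $|T(f)|$ is polynomial.

Given $S$, the learner runs $\mathscr B$ and answers "no" exactly when $S$ refutes the query. This is tested in polynomial time by evaluating the predicate on every $k$-tuple of instances in $S$, reading labels from $S$ and skipping a tuple if a label is missing.

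Let $S\supseteq T(f)$ be a sample of $f$. A true query has no counterexample, so $S$ does not refute it. A false query in the run is refuted by $T(f)$, and hence by $S$. So the learner answers each successive query correctly, and $\mathscr B$ halts in polynomial time with a representation equivalent to $f$. ∎

*Proof of Lemma 1.* For a query $q$ and a bit string $p$, let $q[p]$ be the statement

$$\text{no counterexample to } q \text{ begins with } p.$$

This is an example-based query with the same $k$. Its predicate computes $\varphi_f(\mathbf x)$ and the record of $\mathbf x$, and returns 0 exactly when $\varphi_f(\mathbf x)=0$ and the record begins with $p$.

Run the given algorithm $\mathscr A$, asking each of its queries $q$ in restricted form. If the answer is "yes," pass it on. Otherwise start with $p$ empty and repeat the following step:

> If $q[p0]$ is false, append 0 to $p$; else if $q[p1]$ is false, append 1; else stop.

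The string $p$ is always a prefix of a counterexample, so the search stops after polynomially many steps. At that point no counterexample properly extends $p$. Hence $p$ is itself a counterexample, and we give it to $\mathscr A$. Since $\mathscr A$ receives only correct answers, it identifies the target in polynomial time. ∎

This completes the proof of the theorem. The original construction also gives a quantitative bound, of one counterexample per query. We next show that the extra queries of Lemma 1 cost no extra examples.

**COROLLARY 3.** *Suppose that on target $f$ the algorithm $\mathscr A$ receives at most $t$ counterexamples, each containing at most $m$ distinct examples. Then Theorem 2 holds with $|T(f)|\le tm$.*

*Proof.* We needed only that $T(f)$ refute every false query in the run of $\mathscr B$. When $\mathscr B$ produces a counterexample $w$ to $q$, the false queries it asks are $q$ and queries $q[p]$ with $p$ a prefix of $w$. The examples of $w$ refute all of these. So it suffices to include the examples of each counterexample given to $\mathscr A$. ∎

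Finally, suppose that instances are strings of unbounded length. Encode each record $w$ as $1^{|w|}0w$. Since the search tries 0 first, it halts at a shortest counterexample, after a number of queries linear in that length. The set in Corollary 3 therefore still teaches $f$. The learner's time is polynomial in the total length of its sample and the length of the resulting run of $\mathscr A$, answers included.

## 5. CONCLUDING REMARKS

The original proof is already short, and the gain here is chiefly in logical structure. The order on tuples, the teacher's minimization, and the argument that the learner recovers the same minimum are replaced by one standard reduction that involves no teacher, sample, or adversary. The only thing left to check about the learner's answers is that they are true. In the original setting truth is not enough, since the answers must also be the ones the teacher chose.

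We do not claim an essentially new teacher/learner pair. The search in Lemma 1 in effect breaks ties lexicographically, so unwinding it gives a pair much like that of Goldman and Mathias, with a learner slower by a polynomial factor. The proof of Theorem 2 never uses this fact: any deterministic polynomial-time method of extracting a counterexample from restricted queries would serve.
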